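# Limits of Sparsest Input Selection for Singular Systems With Existing or Restricted Wiring

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** For a solvable singular system with $n$ states and a fixed number of inputs, Zhang and Zhang approximate the sparsest controlling input matrix within $O(l_{\max}\log n)$, where $l_{\max}$ is the least number of inputs that can control the system. Their guarantee carries over to the extension problem, in which an input matrix is already installed and as few entries as possible are to be changed. This paper studies how far it can be improved there. Firstly, the extension problem is shown to be NP-hard to approximate within $\Omega(\log n+\sqrt{l_{\max}\log n})$, for every efficiently computable and at most polylogarithmic growth of $l_{\max}$. Secondly, a deterministic greedy algorithm attains this order for all $l_{\max}$. Thirdly, when only prescribed entries may be used, the same algorithm has ratio $O(l_{\max}+\log n)$, while no polynomial-time algorithm has ratio $l_{\max}^{1-\varepsilon}\,\mathrm{polylog}(n)$ unless P = NP. The lower bounds use either installed or forbidden entries, and do not cover unrestricted design from the zero matrix.

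**INDEX TERMS** Controllability, singular systems, hardness of approximation, greedy algorithms.

## I. INTRODUCTION

Choosing the fewest states to actuate so that a linear system becomes controllable is a covering problem. It can be approximated within $O(\log n)$, and this order is optimal unless P = NP [2]. When the number of independent inputs is fixed, one must also decide which input drives which state. For this problem on singular systems, the two-step greedy algorithm of Zhang and Zhang has ratio $O(l_{\max}\log n)$ [1, Theorem 4]. Here $l_{\max}$ is the largest geometric multiplicity of an eigenvalue, including the infinite one if complete controllability is required. The hardness proofs in [1] allow $n$ inputs, so they do not tell whether any dependence on $l_{\max}$ is needed.

The analysis in [1] does not rely on starting from the zero matrix. It gives the same ratio when the inputs are already wired to some states and further links must be added (Remark 3). We show that in this setting the bound can be lowered to its square root, and no further, for $\log n\le l_{\max}\le\mathrm{polylog}(n)$. If each input can reach only some of the states, a nearly linear dependence on $l_{\max}$ is unavoidable. Both impossibility statements assume P ≠ NP.

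*Related Work:* Sparsest input matrices with a fixed number of inputs were studied for nonsingular systems in [3], using matroid intersection and graph coloring. Selection of whole input columns is treated in [4], and structural versions in [5], [6]. The survey [7] contrasts the logarithmic approximability of minimal controllability with the much stronger hardness of reaching a single target state [8]. To our knowledge, no superlogarithmic lower bound was known for the controllability problems below, and the best published ratio for a fixed number of inputs was $O(l_{\max}\log n)$.

Several ideas are borrowed. Encoding a covering instance in left eigenvectors is due to Olshevsky [2]. Encoding label cover by directed paths goes back to Dodis and Khanna [9], and a link between matching augmentation and directed network design appears in [10]. Our distinction between thin and thick modes resembles the one used for directed spanners in [11]. The performance function combines the principal partition of a matroid [12] with an exponential potential of the kind used in derandomization [13].

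*Main Contributions:* We prove two lower bounds and give one algorithm that meets them, the first up to a constant and the second in the exponent of $l_{\max}$.

| Setting | NP-hard to approximate within | Achieved in polynomial time |
|---|---|---|
| Existing wiring | $\Omega(\log n+\sqrt{l_{\max}\log n})$ | $O(\log n+\sqrt{l_{\max}\log n})$ |
| Restricted wiring | $l_{\max}^{1-\varepsilon}$, for large $l_{\max}$ | $O(l_{\max}+\log n)$ |

The lower bounds are proved for at most polylogarithmic $l_{\max}$, and the upper bounds for all $l_{\max}$. The first upper bound includes [1, Problem 2] as a special case, but no optimality is claimed for that special case.

Sections II and III state the problems and the tools. Section IV proves the lower bounds. Section V builds a performance function, and Section VI analyzes the resulting greedy algorithm. Section VII concludes, and two technical lemmas are proved in the appendix.

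*Notations:* $[k]=\{1,\dots,k\}$, and $e_j$ is a standard basis vector. $M_T$ consists of the columns of $M$ indexed by $T$. The set of nonzero positions of $M$ is $\operatorname{supp}M$, and $\|M\|_0$ is its size. $\mathrm{col}\{\cdot\}$ stacks blocks vertically, and $\mathbb E$ denotes expectation.

## II. PROBLEM FORMULATION

Consider the system
$$E\dot x(t)=Ax(t)+Bu(t),\qquad E,A\in\mathbb R^{n\times n},\quad B\in\mathbb R^{n\times l}. \tag{1}$$
It is assumed to be solvable, that is, $\det(sE-A)\not\equiv0$. Let $s_1,\dots,s_m$ be the distinct roots of this determinant. Let the $r_i$ rows of $X_i$ be a basis of the left null space of $s_iE-A$ for $i\le m$, and of $E$ for $i=m+1$.

**Lemma 1 ([14], [1, Lemmas 1–3]):** System (1) is reachably controllable (R-controllable) if and only if $\operatorname{rank}X_iB=r_i$ for all $i\in[m]$. It is completely controllable (C-controllable) if and only if this holds for all $i\in[m+1]$.

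Fix either notion, and call the relevant indices $i$ *modes*. Put $l_{\max}=\max_i r_i$. Since $\sum_{i\le m}r_i\le\operatorname{rank}E=n-r_{m+1}$, we have $\sum_i r_i\le n$. To exclude trivial cases, let $n\ge2$ and $l_{\max}\ge1$.

**Problem 1 (Extension):** Given $(E,A)$ and $B_0\in\mathbb R^{n\times l}$ with $l\ge l_{\max}$, minimize $\|B-B_0\|_0$ over all $B$ such that $(E,A,B)$ is controllable.

**Problem 2 (Restricted wiring):** Given also a set $\Omega\subseteq[n]\times[l]$ of admissible positions, solve Problem 1 subject to $\operatorname{supp}(B-B_0)\subseteq\Omega$. The instance is assumed to be feasible.

The optimal value is denoted by OPT. Problem 1 with $B_0=0$ is [1, Problem 2].

## III. PRELIMINARIES

### A. GENERIC RANKS

For $F\subseteq[n]\times[l]$, let
$$B(F)=B_0+\sum_{(j,c)\in F}z_{jc}\,e_je_c^T,$$
with independent indeterminates $z_{jc}$. Ranks and spans are taken over the field of rational functions in the indeterminates. Call $F$ *feasible* if $\operatorname{rank}X_iB(F)=r_i$ for every mode.

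If $B$ is controlling, then $\operatorname{supp}(B-B_0)$ is feasible. Conversely, let $F$ be feasible, and multiply one nonzero maximal minor from each mode. The product has degree at most $m+1$ in each indeterminate. The indeterminates can therefore be fixed one at a time, trying $m+2$ real values for each, without lowering any rank. Hence OPT is the least size of a feasible set of admissible positions.

A mixed matrix has entries that are constants or independent indeterminates. Its rank can be computed with polynomially many rank tests on constant matrices [15]. Applied to $[s_iE-A,\,B(F)_T]$ and $[E,\,B(F)_T]$, this yields every rank $\operatorname{rank}X_iB(F)_T$. As in [1], [3], the eigenvalues are taken to be available. For rational data, the tests can be performed exactly in the fields $\mathbb Q(s_i)$ in polynomial time.

### B. SUBMODULARITY

For any matrix $M$, the function $\rho(T)=\operatorname{rank}M_T$ is submodular:
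$$\rho(T)+\rho(T')\ge\rho(T\cup T')+\rho(T\cap T').$$
The minimizers of a submodular function are closed under union and intersection. Its minimum can be computed in polynomial time from an evaluation oracle [16].

### C. LABEL COVER AND SET COVER

A label cover instance consists of a bipartite multigraph with sides $V,W$ and edge set $\Gamma$, an alphabet $\Sigma$, and a possibly partial map $\pi_f:\Sigma\to\Sigma$ for each edge $f$. The ends of $f$ are $v(f)\in V$ and $w(f)\in W$. A labeling $\sigma:V\cup W\to\Sigma$ satisfies $f$ if $\pi_f(\sigma(v(f)))=\sigma(w(f))$. The *value* is the largest fraction of edges that one labeling satisfies.

We use the gap reductions behind [17, Corollaries 1.4 and 1.5], which build on [18], [19].

**Lemma 2 ([17]):** For every constant $a>0$, a 3SAT formula of sufficiently large length $N$ can be mapped in polynomial time to a label cover instance, a set system $\mathcal S$, and positive integers $k$ and $g=\Theta(\log N)$ with the following properties.

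- If the formula is satisfiable, the value is 1, and at most $k$ members of $\mathcal S$ cover its universe.
- Otherwise the value is at most $(\log N)^{-a}$, and every cover has at least $gk$ members.

For a power of two $R$, let $\mathcal H$ be a family of maps $\Sigma\to[R]$ such that the values of a random member are uniform and pairwise independent. Truncated affine maps over a field of characteristic two give such a family with $R\le|\mathcal H|\le4(|\Sigma|+R)^2$.

**Lemma 3:** Suppose that the value is at most $R^{-2}$. Let $f$ be a uniformly random edge. Let $L\subseteq\Sigma$ be a random set with $|L|\le D$, whose distribution given $f$ depends only on $v(f)$. Define
$$\beta(w,h)=\max_{c\in[R]}\ \mathbb E\big[\,|\{a\in L:h(\pi_f(a))=c\}|\ \big|\ w(f)=w\big].$$
Then $\mathbb E\,\beta(w(f),h)\le2D/R$, where $h\in\mathcal H$ is uniform and independent of $f$.

The proof is given in the appendix.

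### D. PRESCRIBING THE MODES

**Lemma 4:** Given $Y_1,\dots,Y_m\in\{0,1\}^{l\times n_0}$, one can construct in polynomial time an integer matrix $A$ of order $n_0+ml$ such that $(I,A)$ has $l_{\max}=l$ and the following holds. Write $B=\mathrm{col}\{B^{(0)},B^{(1)},\dots,B^{(m)}\}$, with $B^{(0)}$ of size $n_0\times l$ and the other blocks of size $l\times l$. Then $(I,A,B)$ is controllable if and only if the first row of $B$ is nonzero and all the matrices
$$M_i=Y_iB^{(0)}+B^{(i)},\qquad i\in[m], \tag{2}$$
are nonsingular.

This is also proved in the appendix. We call the first $n_0$ states *shared*, and the states belonging to $B^{(i)}$ *private*.

## IV. COMPLEXITY ANALYSIS

Fix a constant $\alpha>0$. Let $\lambda(n)$ be any positive integer-valued function, computable in time polynomial in $n$, with $\lambda(n)\le\log^\alpha n$ for large $n$. The following statements hold for both notions of controllability.

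**Theorem 1:** There is a constant $c_\alpha>0$ such that Problem 1 is NP-hard to approximate within
$$c_\alpha\big(\log n+\sqrt{l_{\max}\log n}\,\big),$$
even on instances with $E=I$ and $l=l_{\max}=\lambda(n)$.

**Theorem 2:** For every $\varepsilon>0$ there is an $l_0$ such that, if $\lambda(n)\ge l_0$, Problem 2 is NP-hard to approximate within $l_{\max}^{1-\varepsilon}$. This holds even when $E=I$, $B_0=0$, $l=l_{\max}=\lambda(n)$, and each state has at most one admissible input.

Taking $\lambda(n)=\lfloor\log^\alpha n\rfloor$ with $\alpha$ large, and using Theorem 2 with $\varepsilon/2$, gives the following consequence.

**Corollary 1:** Let $\varepsilon,C>0$. Unless P = NP, no polynomial-time algorithm has ratio $O(l_{\max}^{1/2-\varepsilon}\log^Cn)$ for Problem 1, or $O(l_{\max}^{1-\varepsilon}\log^Cn)$ for Problem 2.

Both reductions use the same parameters. Apply Lemma 2 with $a=2\alpha+2$. For every $l\le(\log N)^{\alpha+1}$, the constructions below have at most $N^b$ states, where the integer $b$ depends only on $\alpha$ (and on $\varepsilon$ in Theorem 2). Set $n=N^b$ and $l=\lambda(n)$. For large $N$ we indeed have $l\le(\log N)^{\alpha+1}$, so an unsatisfiable formula gives value at most $l^{-2}$.

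A shared state is *idle* if its column is zero in every $Y_i$. The first state is idle, and further idle states are added to make the order exactly $n$.

**Proof of Theorem 1:** Let $R$ be the power of two with $l/2<R\le l$. Apart from idle states, the shared states form blocks of two kinds.

- For each $(w,h)\in W\times\mathcal H$, there are $R\deg w$ *source blocks* of type $(w,h)$. A source block $P$ has a state $(P,S)$ for each $S\in\mathcal S$.
- For each $(v,\tau)\in V\times[R]$, there are $k|\mathcal H|\deg v$ *relay blocks* of type $(v,\tau)$. A relay block $U$ has a state $(U,a)$ for each $a\in\Sigma$.

With $Z=kR|\Gamma||\mathcal H|$, there are $Z/k$ source blocks and $Z$ relay blocks.

A *test* consists of an edge $f$, a source block $P$ of some type $(w(f),h)$, a relay block $U$ of some type $(v(f),\tau)$, and an element $\omega$ of the universe of $\mathcal S$. Its matrix $Y$ has the following nonzero columns.

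- The column of $(P,S)$ is $e_\tau$ whenever $\omega\in S$.
- The column of $(U,a)$ is $e_c$ whenever $c=h(\pi_f(a))$ is defined and differs from $\tau$.

Apply Lemma 4 to $glZ$ copies of every test matrix. For each copy, the private block of $B_0$ is $I_l-e_\tau e_\tau^T$. The only other nonzero entry of $B_0$ is a 1 in position $(1,1)$.

*Satisfiable case.* Take a labeling $\sigma$ satisfying all edges, and a cover with at most $k$ sets. In each source block of type $(w,h)$, connect the states of the cover to input $h(\sigma(w))$. In each relay block $U$ of type $(v,\tau)$, connect $(U,\sigma(v))$ to input $\tau$. Give all these entries the value 1. There are at most $2Z$ of them.

For a test, put $c=h(\sigma(w(f)))$, and let $\gamma\ge1$ count the sets of the cover that contain $\omega$. The matrix (2) equals
$$I_l-e_\tau e_\tau^T+\gamma e_\tau e_c^T+e_ce_\tau^T\quad(c\ne\tau),\qquad I_l+(\gamma-1)e_\tau e_\tau^T\quad(c=\tau).$$
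Its determinant is $-\gamma$ or $\gamma$, respectively. Hence $\mathrm{OPT}\le2Z$.

*Unsatisfiable case.* Let $B$ be controlling, with $DZ$ nonzero entries outside $\operatorname{supp}B_0$. We prove that
$$D\ge\max\big\{g,\sqrt{gl/1040}\,\big\}. \tag{3}$$
We may assume $D<gl$. Then every test has a copy whose private block contains no new entry. That block is diagonal and has a zero in position $(\tau,\tau)$.

Let $L_U$ be the set of labels $a$ for which row $(U,a)$ of $B$ is nonzero, and put
$$C(f,P,U)=\{\tau\}\cup h(\pi_f(L_U)).$$
Consider the nonsingular matrix (2) of the chosen copy. For $c\notin C(f,P,U)$, its row $c$ is a nonzero multiple of $e_c^T$. Row $\tau$ is independent of these rows, so it has a nonzero entry in a column of $C(f,P,U)$. But row $\tau$ is the sum of the rows $(P,S)$ of $B$ with $\omega\in S$.

This holds for every $\omega$. Thus the sets $S$ whose row $(P,S)$ has a nonzero entry in $C(f,P,U)$ form a cover, and
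$$\text{block }P\text{ has at least }gk\text{ nonzero entries in the columns }C(f,P,U). \tag{4}$$
Summing over the source blocks gives $D\ge g$.

Now draw $f$ uniformly. Given $f$, draw $P$ and $U$ independently and uniformly among the blocks belonging to $w(f)$ and $v(f)$. Then $P$ is uniform over all source blocks, and $U$ over all relay blocks. If $n_P$ counts the nonzero entries in block $P$, we have $\mathbb E\,n_P\le Dk$ and $\mathbb E|L_U|\le D$.

Call $U$ *light* if $|L_U|\le8D$. This fails with probability at most $1/8$. Apply Lemma 3 with $L=L_U$ for light $U$, and $L=\emptyset$ otherwise. It gives $\mathbb E\beta\le16D/R$. By Markov's inequality, each of the conditions
$$n_P\le4Dk,\qquad\beta(w,h)\le64D/R,\qquad\Pr[U\text{ is light}\mid P]\ge1/2$$
fails for at most a quarter of the source blocks $P$, where $(w,h)$ is the type of $P$. Fix a block satisfying all three.

Given this block, $(f,U)$ has the same distribution as it has given $w(f)=w$, and $\tau$ is uniform on $[R]$. Since $D\ge1$, every column $c$ satisfies
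$$\Pr[U\text{ is light and }c\in C(f,P,U)\mid P]\le\frac1R+\beta(w,h)\le\frac{65D}{R}.$$
Sum this over the nonzero entries of block $P$ and use (4). We obtain
$$\frac{gk}{2}\le4Dk\cdot\frac{65D}{R},$$
so $D^2\ge gR/520\ge gl/1040$. This proves (3).

Since $g=\Theta(\log n)$, comparing (3) with the satisfiable case proves the theorem. ■

**Proof of Theorem 2:** Fix an integer $p\ge1/\varepsilon$. Let $R$ be the largest power of two with $pR+1\le l$, so that $l\le2pR$. Name one input $*$, and name $pR$ others $(j,c)$, with $j\in[p]$ and $c\in[R]$. We call $j$ the level of input $(j,c)$.

For every input $c\ne*$, named or not, create a shared *anchor* state whose admissible input is $c$. Next create layers $0,\dots,p$. Each layer has $Z=|\Gamma||\mathcal H|$ blocks, one for each pair $U=(f',h)\in\Gamma\times\mathcal H$. Block $U$ of layer $j$ has a shared state $(j,U,a)$ for each $a$ in the domain of $\pi_{f'}$. The admissible input of this state is $(j+1,h(\pi_{f'}(a)))$ if $j<p$, and $*$ if $j=p$. The first state has admissible input $*$. Other idle states and all private states have none.

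A *test* is a sequence $(U_0,f_1,U_1,\dots,f_p,U_p)$, with $U_j=(f'_j,h_j)$ and $f_j\in\Gamma$, such that
$$w(f_j)=w(f'_{j-1}),\qquad v(f_j)=v(f'_j)\qquad(j\in[p]).$$
Its matrix $Y$ has rows indexed by the inputs, and the following nonzero columns.

- The anchor of input $c$ has column $e_c$.
- Each state $(0,U_0,a)$ has column $e_*$.
- For $j\ge1$, the state $(j,U_j,a)$ has column $e_{(j,c)}$ whenever $c=h_{j-1}(\pi_{f_j}(a))$ is defined.

Apply Lemma 4 to all test matrices, and set $B_0=0$.

For an admissible $B$, view the matrix (2) as a digraph on the inputs, with an arc $c\to c'$ for each nonzero entry $(c,c')$. Loops can occur only at inputs other than $*$. Every other arc goes from $*$ to level 1, from one level to the next, or from level $p$ to $*$. A nonzero term of the determinant therefore contains a cycle through $*$ and all the levels.

Let $L_{j,U}$ be the set of labels whose states in block $U$ of layer $j$ have nonzero rows. If $B$ is controlling, the cycle shows that every test has labels $a_j\in L_{j,U_j}$, $0\le j\le p$, with
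$$h_{j-1}\big(\pi_{f'_{j-1}}(a_{j-1})\big)=h_{j-1}\big(\pi_{f_j}(a_j)\big)\qquad(j\in[p]). \tag{5}$$

*Satisfiable case.* Let $\sigma$ satisfy all edges. Actuate, with gain 1, the first state, all anchors, and the state with label $\sigma(v(f'))$ in each block $(f',h)$ of each layer. The digraph of each test is then one cycle through $*$, together with loops at all other inputs. Its determinant is $\pm1$. Hence
$$\mathrm{OPT}\le(p+1)Z+l\le4pZ.$$

*Unsatisfiable case.* Let $B$ be admissible and controlling, and put $D=4(p+1)\|B\|_0/Z$. Draw a test from left to right, choosing each item uniformly among those compatible with its predecessor. Every $U_j$ and every $f_j$ is uniformly distributed.

Replace all lists of size greater than $D$ by the empty set. By Markov's inequality, with probability at least $3/4$ none of the $p+1$ lists of the test is affected.

For $j\in[p]$, apply Lemma 3 to $f_j$ and the new list $L_{j,U_j}$, obtaining a function $\beta_j$. Call $U_{j-1}$ *good* if
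$$\beta_j\big(w(f'_{j-1}),h_{j-1}\big)\le8pD/R.$$
Again by Markov's inequality, $U_0,\dots,U_{p-1}$ are all good with probability at least $3/4$.

Let $N_j$ count the sequences $(a_0,\dots,a_j)$ from the new lists that satisfy the first $j$ equations of (5). Set $N_j=0$ instead if one of $U_0,\dots,U_{j-1}$ is not good. Then $N_0\le D$ and $\Pr[N_p\ge1]\ge1/2$.

Each sequence counted by $N_{j-1}$ fixes the left side of the $j$th equation. Given the test up to $U_{j-1}$, the distribution of $(f_j,U_j)$ depends only on $w(f'_{j-1})$. The definition of $\beta_j$ therefore gives $\mathbb EN_j\le(8pD/R)\,\mathbb EN_{j-1}$. Consequently,
$$\frac12\le D\Big(\frac{8pD}{R}\Big)^p,\qquad\text{so}\qquad D\ge\frac{R^{p/(p+1)}}{16p}.$$

The ratio between the two cases is at least
$$\frac{D}{16p(p+1)}\ge\frac{(l/(2p))^{p/(p+1)}}{256p^2(p+1)}.$$
Since $1/(p+1)<\varepsilon$, this exceeds $l^{1-\varepsilon}$ for all sufficiently large $l$. ■

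*Remark 1:* Both theorems also hold with any rank deficiency $q\le l$ of $E$. Use the pair $(\mathrm{diag}\{I,0_q\},\mathrm{diag}\{A,I_q\})$, with $q$ fewer idle states. For Theorem 1, install $[I_q,0]$ in the new rows. For Theorem 2, make those $q$ positions admissible, which adds at most $2pZ$ entries in the satisfiable case.

## V. A PERFORMANCE FUNCTION FOR A FIXED NUMBER OF INPUTS

### A. DEFICIENT SETS OF INPUTS

Fix a mode and drop its index. Write $\xi_j$ for column $j$ of $X$, and put $M=XB(F)$. For $T\subseteq[l]$, define
$$d=r-\operatorname{rank}M,\qquad\rho(T)=\operatorname{rank}M_T,\qquad\nu(T)=r-(l-|T|)-\rho(T).$$
When positive, $\nu(T)$ is the rank that would still be missing if all inputs outside $T$ could be redesigned freely.

A column $c\in T$ is *redundant in $T$* if $\rho(T\setminus\{c\})=\rho(T)$. Let $Q$ be the set of columns redundant in $[l]$. We have $\operatorname{rank}M\le\rho(T)+l-|T|$ for every $T$. Equality holds for $T=Q$, because columns outside $Q$ occur in no linear dependence. Thus
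$$\nu(T)\le d=\nu(Q)=\nu([l]),\qquad d+\rho(Q)=|Q|-l+r\le r. \tag{6}$$

**Lemma 5:** Let $F\cup F^*$ be feasible, and let $T\subseteq[l]$.

(a) There are at least $\nu(T)$ indices $j$ such that $\xi_j\notin\operatorname{span}M_T$ and $(j,c)\in F^*$ for some $c\in T$.

(b) If $\xi_j\notin\operatorname{span}M_T$ and $c$ is redundant in $T$, then $(j,c)\notin F$, and adding $(j,c)$ to $F$ increases $\rho(T)$.

*Proof:* The matrix $M^*=XB(F\cup F^*)$ has rank $r$, so $\operatorname{rank}M^*_T\ge r-(l-|T|)=\rho(T)+\nu(T)$. The columns of $M^*_T$ lie in the span of $M_T$ and the vectors $\xi_j$ with $(j,c)\in F^*$ and $c\in T$. This gives (a).

For (b), add $z'\xi_j$ to column $c$, where $z'$ is a new indeterminate. The other columns in $T$ still span the old space, and the modified column lies outside it. Hence the rank increases. This could not happen if $(j,c)\in F$, since replacing $z_{jc}$ by $z_{jc}+z'$ changes no generic rank. ■

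### B. MEASURING PROGRESS WITHOUT A RANK INCREASE

For a positive integer $\kappa$, put
$$\psi_\kappa(T)=\kappa\nu(T)-\rho(T)=\kappa(|T|-l+r)-(\kappa+1)\rho(T),$$
$$\Delta_\kappa=\max\Big\{0,\ \max_{T\subseteq[l]}\psi_\kappa(T)\Big\}.$$
The function $-\psi_\kappa$ is submodular, so $\Delta_\kappa$ can be computed in polynomial time.

*Example 1:* Let $r=l=2$ and $X=[e_2,e_1,e_1]$, and let the only nonzero entry of $B_0$ be a 1 in position $(3,1)$. Initially $\operatorname{rank}M=1$, and $\Delta_\kappa=\kappa$ is attained at $T=\{2\}$. Adding position $(2,2)$ leaves the rank unchanged but lowers $\Delta_\kappa$ to $\kappa-1$. The decrease records progress: position $(1,1)$ now completes the rank, which it did not do before.

Call $\kappa$ *critical* if $\psi_\kappa$ has more than one maximizer.

**Lemma 6:** If $T$ maximizes $\psi_\kappa$, then every column of $T$ is redundant in $T$. The critical integers have sum at most $\rho(Q)$.

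*Proof:* Deleting a nonredundant column preserves $\nu$ and lowers $\rho$, so it increases $\psi_\kappa$. This proves the first claim.

By (6), comparison with $Q$ shows that every maximizer satisfies $\rho(T)\le\rho(Q)$. Suppose that $T$ and $T'$ are maximizers for $\kappa$ and $\kappa'$, with $\kappa<\kappa'$. Adding the optimality inequalities for $\nu-\rho/\kappa$ and $\nu-\rho/\kappa'$ gives
$$\big(\rho(T')-\rho(T)\big)(1/\kappa-1/\kappa')\ge0,$$
so $\rho(T)\le\rho(T')$.

For a critical $\kappa$, intersection and union give maximizers $T^-\subsetneq T^+$. They satisfy
$$\kappa(|T^+|-|T^-|)=(\kappa+1)\big(\rho(T^+)-\rho(T^-)\big),$$
so $\rho(T^+)-\rho(T^-)$ is a positive multiple of $\kappa$. The intervals $[\rho(T^-),\rho(T^+)]$ of different critical integers lie in $[0,\rho(Q)]$ and have disjoint interiors. Summing their lengths proves the second claim. ■

Given an integer $K\in[l_{\max}]$, set $\eta=1/(Kl_{\max})$. For each mode define
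$$\Psi(F)=\sum_{\kappa=1}^{4K}\min\{16K^2,\ \kappa\Delta_\kappa\},\qquad\phi(F)=d\,(1+\eta)^{\Psi(F)}.$$
The performance function $\Phi(F)$ is the sum of $\phi(F)$ over all modes.

Enlarging $F$ cannot lower any $\rho(T)$. Hence $d$, $\psi_\kappa(T)$, $\Delta_\kappa$, $\Psi$ and $\phi$ are all nonincreasing in $F$. Moreover, $\Phi(F)=0$ if $F$ is feasible, and $\Phi(F)\ge1$ otherwise. Since $\Psi\le64K^3$ and $\sum_ir_i\le n$,
$$\Phi(F)\le n\exp(64K^2/l_{\max}). \tag{7}$$

## VI. GREEDY ALGORITHM FOR PROBLEMS 1 AND 2

**Algorithm 1** Greedy Algorithm Based on $\Phi$

**Require:** $E,A,B_0,\Omega,K$, with $\Omega=[n]\times[l]$ for Problem 1

**Ensure:** A feasible set $F\subseteq\Omega$

1. Set $F\leftarrow\emptyset$.
2. While $\Phi(F)>0$, add to $F$ a position $e\in\Omega\setminus F$ that minimizes $\Phi(F\cup\{e\})$.
3. Return $F$, and assign numerical values as in Section III-A.

**Theorem 3:** For both notions of controllability, Algorithm 1 is a deterministic polynomial-time algorithm with the following ratios.

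(a) For Problem 1, the choice $K=\min\{l_{\max},\lceil\sqrt{l_{\max}\ln n}\,\rceil\}$ gives $O(\log n+\sqrt{l_{\max}\log n})$.

(b) For Problem 2, the choice $K=l_{\max}$ gives $O(l_{\max}+\log n)$.

The proof rests on two lemmas. Let $F^*$ be an optimal set, let $S^*$ be the set of its rows, and put $\theta=K/l_{\max}\le1$. Write $F+e$ for $F\cup\{e\}$. At the current set $F$, a mode with $d\ge1$ is *thin* if $d+\rho(Q)\le K$, and *thick* otherwise.

**Lemma 7:** Every thin mode satisfies
$$\sum_{e\in F^*}\big(\phi(F)-\phi(F+e)\big)\ge\frac\theta3\,\phi(F).$$

*Proof:* Put $\zeta=K/\sqrt d$. From $1\le d\le K$ we get
$$1\le\zeta\le K,\qquad\zeta^2\ge K,\qquad\zeta d\ge K.$$
The interval $[2\zeta,4\zeta]\subseteq[1,4K]$ contains at least $\zeta$ integers. By Lemma 6, at most $K/(2\zeta)\le\zeta/2$ of them are critical. Thus at least $\zeta/2$ of them are not.

Take such a $\kappa$, and let $T$ be the unique maximizer of $\psi_\kappa$. Since $\kappa d\ge2K$,
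$$\kappa\nu(T)\ge\psi_\kappa(T)\ge\psi_\kappa(Q)\ge\kappa d-K\ge\kappa d/2.$$
Hence $\nu(T)\ge d/2$ and $\Delta_\kappa\ge1$. Also $\kappa\Delta_\kappa\le\kappa^2d\le16K^2$ by (6), so the corresponding term of $\Psi$ equals $\kappa\Delta_\kappa$.

By Lemmas 5 and 6, at least $d/2$ positions of $F^*$ each increase $\rho(T)$. Adding one of them lowers $\psi_\kappa(T)$. Every other set had value at most $\Delta_\kappa-1$, and its value does not increase. The corresponding term of $\Psi$ therefore drops by at least $\kappa\ge2\zeta$.

Let $\delta_e=\Psi(F)-\Psi(F+e)$, a nonnegative integer. Summing over the noncritical integers in the interval gives
$$\sum_{e\in F^*}\delta_e\ge\frac\zeta2\cdot\frac d2\cdot2\zeta=\frac{K^2}2.$$
Now use $\sum_e(1-y_e)\ge1-\prod_ey_e$ for $y_e\in[0,1]$, followed by Bernoulli's inequality:
$$\sum_{e\in F^*}\frac{\phi(F)-\phi(F+e)}{\phi(F)}\ge\sum_{e\in F^*}\big(1-(1+\eta)^{-\delta_e}\big)\ge1-\frac1{1+\eta K^2/2}=\frac\theta{2+\theta}\ge\frac\theta3.$$
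■

**Lemma 8:** Every thick mode satisfies
$$\sum_{e\in S^*\times[l]}\big(\phi(F)-\phi(F+e)\big)\ge\theta l\,\phi(F).$$

*Proof:* By (6), $r>K$ and $|Q|>K+l-r$. Therefore
$$\frac{|Q|}{l}\ge\frac{K+l-r}{l}\ge\frac Kr\ge\theta.$$
Apply Lemma 5 with $T=[l]$. For at least $d$ rows $j\in S^*$, every position $(j,c)$ with $c\in Q$ lowers $d$. Each of these $d|Q|$ positions lowers $\phi$ by at least $(1+\eta)^{\Psi(F)}$. The sum is thus at least $|Q|\phi(F)\ge\theta l\phi(F)$. ■

*Proof of Theorem 3:* If $\mathrm{OPT}=0$, the algorithm stops at once. Otherwise, consider one iteration, and let $\gamma$ be the decrease of $\Phi$ that it achieves. Split $\Phi(F)$ into the contributions $\Phi_{\rm thin}$ and $\Phi_{\rm thick}$ of the two kinds of modes.

All positions of $F^*$ are admissible, so Lemma 7 gives $\mathrm{OPT}\cdot\gamma\ge\theta\Phi_{\rm thin}/3$. In case (a), all positions of $S^*\times[l]$ are admissible and $|S^*|\le\mathrm{OPT}$, so Lemma 8 gives $\mathrm{OPT}\cdot\gamma\ge\theta\Phi_{\rm thick}$. In case (b), no mode is thick, by (6). In both cases,
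$$\gamma\ge\frac{\theta}{4\,\mathrm{OPT}}\,\Phi(F).$$
Before the last iteration we still have $\Phi\ge1$. By (7), the returned set therefore satisfies
$$|F|\le1+4\,\mathrm{OPT}\Big(\frac{l_{\max}\ln n}{K}+64K\Big). \tag{8}$$

Setting $K=l_{\max}$ proves (b). In case (a), $K\le\sqrt{l_{\max}\ln n}+1$ and $l_{\max}\ln n/K\le\max\{\ln n,\sqrt{l_{\max}\ln n}\}$, so (8) gives the stated ratio.

There are at most $nl$ iterations, each with at most $nl$ evaluations of $\Phi$. An evaluation uses $4K$ submodular minimizations per mode, and its result is a rational number of polynomial length. ■

*Remark 2:* Theorems 1 and 3 remain true if the installed gains may be retuned free of charge. The bound (3) counts only entries outside $\operatorname{supp}B_0$. The algorithm can start from $F=\operatorname{supp}B_0$, since its analysis needs only that $F\cup F^*$ is feasible.

*Remark 3:* For comparison, here is how the argument of [1] gives $O(l_{\max}\log n)$ for Problem 1. Greedy covering of the submodular function $\sum_i\operatorname{rank}[X_iB_0,X_iI_S]$ yields a set $S$ of at most $(1+\ln n)\,\mathrm{OPT}$ rows for which all these ranks are full [20]. Now add only positions in $S\times[l]$ that increase the rank of some mode. While a mode is deficient, $Q\ne\emptyset$ and some $j\in S$ has $\xi_j\notin\operatorname{span}M$, so Lemma 5(b) supplies such a position. By the same lemma, a row with $\xi_j\notin\operatorname{span}M$ has all its selected positions outside $Q$, and there are fewer than $r$ such columns. No row therefore receives more than $l_{\max}$ entries.

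## VII. CONCLUSION

When an existing input matrix is to be extended, the ratio $O(l_{\max}\log n)$ of the two-step greedy method can be replaced by $O(\log n+\sqrt{l_{\max}\log n})$. For at most polylogarithmic $l_{\max}$, this order is optimal unless P = NP. With restricted wiring, $O(l_{\max}+\log n)$ is attainable, and under the same assumption the exponent of $l_{\max}$ cannot be lowered even at the price of a polylogarithmic factor. The lower bounds do not address unrestricted design from $B_0=0$. Matching lower bounds for polynomially large $l_{\max}$, and the exact order for restricted wiring, are not obtained here.

## APPENDIX: SOME TECHNICAL PROOFS

*Proof of Lemma 3:* For $b\in\Sigma$, put
$$\mu_w(b)=\mathbb E\big[\,|\{a\in L:\pi_f(a)=b\}|\ \big|\ w(f)=w\big].$$
Then $\|\mu_w\|_1\le D$. Label each $w$ by a maximizer of $\mu_w$. For each $v$, draw a list from its conditional distribution and choose a uniform label from it, or any label if it is empty. The expected fraction of satisfied edges is at least $\mathbb E\|\mu_{w(f)}\|_\infty/D$. Hence $\mathbb E\|\mu_{w(f)}\|_\infty\le D/R^2$, and
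$$\mathbb E\|\mu_{w(f)}\|_2\le\big(D\,\mathbb E\|\mu_{w(f)}\|_\infty\big)^{1/2}\le D/R.$$

Fix $w$, and let $H_c=\sum_{b:\,h(b)=c}\mu_w(b)$, so that $\beta(w,h)=\max_cH_c$. Each $H_c$ has mean at most $D/R$. By pairwise independence, its variance is at most $\|\mu_w\|_2^2/R$. Therefore
$$\mathbb E_h\max_cH_c\le\frac DR+\Big(\sum_c\operatorname{Var}H_c\Big)^{1/2}\le\frac DR+\|\mu_w\|_2.$$
Averaging over $w=w(f)$ completes the proof. ■

*Proof of Lemma 4:* Let $J$ be the $n_0\times n_0$ matrix with ones on the subdiagonal and zeros elsewhere. Set
$$A=\begin{bmatrix}J&0\\ \mathrm{col}\{Y_i(iI-J)\}_{i=1}^m&\mathrm{diag}\{iI_l\}_{i=1}^m\end{bmatrix}.$$
The eigenvalues are $0,1,\dots,m$. The lower right block is invertible, so the left null space of $A$ is spanned by $e_1^T$.

For $i\in[m]$, let $X_i=[Y_i,0,\dots,I_l,\dots,0]$, with $I_l$ in the $i$th private block. Direct multiplication gives $X_iA=iX_i$. The eigenvalue $i$ has algebraic multiplicity $l$, so the rows of $X_i$ form a basis of its left eigenspace. Since $X_iB=M_i$, Lemma 1 gives the claim. ■
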